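# Circular Testimony in Source Finding: How Cycles Raise the Querying Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the search for the source of a diffusion from one snapshot and a fixed budget of possibly untruthful answers to two questions: *(i)* are you the source, and *(ii)* if not, who informed you? The published guarantees for this model concern regular trees. We ask how the budget for detection probability $1-\delta$ changes on networks with cycles, where one false answer can close a long loop of respondents, each blaming the previous one. We first show that on a regular graph whose longest cycle has length $m$, and where identity answers may be false, the budget is $\Theta(m\log(1/\delta))$ as $\delta\to0$ with the number of infected nodes fixed. We then determine the order of the budget for large snapshots on every Cayley graph with infinitely many ends, a class that includes the regular trees. It is $\Theta(\log(1/\delta))$ if cycle lengths are bounded and $\Theta(\log^2(1/\delta)/\log\log(1/\delta))$ otherwise. This dichotomy holds even if the source always confesses and only the direction answers are noisy. The upper bound uses a new estimator that finds, from the snapshot alone, a bounded set containing a node only $O(\log(1/\delta)/\log\log(1/\delta))$ transmissions from the source.

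## I. Introduction

Tracing a rumor, a virus or a leak to its origin is hard when only the set of affected nodes is known. Even on a regular tree, the best guess from such a snapshot is wrong most of the time [3]. Choi *et al.* [1], [2] therefore let a querier spend a budget on identity and direction questions, whose answers are only partly truthful. For adaptive querying on regular trees, they state that a budget of order $L^2/\log L$ suffices for detection probability $1-\delta$, where throughout
$$L=\log(1/\delta).$$
They test their algorithms on graphs with cycles by simulation.

On a tree, a false direction is soon exposed, because the wrongly accused neighbor points straight back. With cycles this can fail. The accused neighbor may have been informed by a long route, and its truthful answer then sends the querier around a loop. Someone on the loop has lied, but the answers need not show who. We ask how much budget such circular testimony costs.

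Our contributions are as follows.

(a) First, we show that on any regular graph with finite longest cycle length $m$, and with noisy identity answers, the budget is $\Theta(mL)$ as $\delta\to0$ for a fixed number of infected nodes. The constants depend only on the degree and the truth probabilities.

(b) Second, we treat snapshots of arbitrarily large size on *tree-like* networks, meaning Cayley graphs with infinitely many ends. Only two orders occur: $\Theta(L)$ if cycle lengths are bounded, and $\Theta(L^2/\log L)$ otherwise. Thus the expression stated in [1] is not tight on trees, but it is the exact order once the network has arbitrarily long cycles. Doubling a regular tree and joining each node to its twin is enough to cause the jump.

(c) Finally, we show that on every tree-like network the snapshot yields a bounded set containing a node $O(L/\log L)$ transmissions from the source. Khim and Loh [4] proved this rate for regular trees using Pólya urns, which are not available here.

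Section II reviews earlier work and Section III gives the model. Sections IV and V state the results for general and tree-like networks. Section VI contains the proofs, and Section VII concludes.

## II. Related Work

***(1) Estimation from a snapshot.*** Shah and Zaman [3] introduced the rumor center. Khim and Loh [4] showed that on regular trees it lies within distance $O(L/\log L)$ of the source with probability $1-\delta$. Bubeck *et al.* [5] and Addario-Berry *et al.* [6] studied the smallest confidence sets for the root of a growing tree. Devroye *et al.* [7] treat trees observed with extra random edges. None of these works uses queries.

***(2) Search with queries.*** Our model is that of Choi *et al.* [1], [2]. The backtracking method of Feige *et al.* [8] finds a target in a tree of diameter $D$ with $O(D+L)$ noisy queries (see [9]). Together with [4] this gives the bound $O(L)$ on regular trees, which we do not claim as new.

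In a general graph with $n$ nodes, $O(\log n+L)$ queries suffice if correct answers point along shortest paths of a *known* metric [10], [11]. Our answers follow the unknown random delays of the diffusion, and our lower bounds show that linear dependence on $L$ is then impossible. Other variants include permanent noise on trees [12], time queries on a path [13], and contact tracing with asymptomatic patients [14]. To our knowledge, the effect of cycles on the budget of [1] has not been determined before.

Several ideas in our proofs are borrowed. Forcing the first infections along a path appears in the lower bounds of [5], [6]. Our concentration argument is that of Dekking and Host [15], which Benjamini and Zeitouni [16] applied to first-passage percolation. Counting infinite components by trifurcations is due to Burton and Keane [17], and translating the sides of a finite cut into each other goes back to Hopf [18].

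## III. Model and Goal

### A. Diffusion Model

Let $G=(V,E)$ be a connected simple $d$-regular graph, finite or infinite. Its edges have independent exponential delays $\omega_e$ of mean one. Let $\rho(x,y)$ be the least total delay of a path from $x$ to $y$. With source $v_1$, node $x$ is infected at time $T_x=\rho(v_1,x)$. Equivalently, each edge from an infected to a healthy node transmits at rate one.

The *parent* of $x\ne v_1$ is the node that infected it. The *depth* $\operatorname{dep}(x)$ is the number of transmissions from $v_1$ to $x$. Let $t_n$ be the time at which the number of infected nodes reaches $n$, and let $V_n$ be the infected set at that time. The querier knows $G$ and the snapshot $V_N$, but not the times or the parents.

Let $m(G)$ be the supremum of the lengths of simple cycles in $G$. We count a single edge as a cycle of length two, so trees have $m(G)=2$.

**Definition 1.** A graph is *tree-like* if it is a locally finite Cayley graph and deleting some finite set leaves at least three infinite components.

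Examples are the regular trees of degree at least three, their squares, their Cartesian products with finite Cayley graphs, and the free product of the square lattice with an edge. In a tree-like graph, $o$ is the identity and $|x|$ is the graph distance from $o$ to $x$. A *translate* of a set $S$ is its image $gS$ under left multiplication. We write $\partial S$ for the set of nodes outside $S$ that have a neighbor in $S$.

### B. Querying Model

One unit of budget buys one query to an infected node. The node says whether it is the source, and this answer is true with probability $p\in(1/2,1]$. After a "no", it names its parent with probability $q\in(1/d,1]$, and each other neighbor with probability $(1-q)/(d-1)$. Answers are independent given the diffusion. The querier knows $p$ and $q$.

The source has no parent, so we let it name a uniform neighbor after a false "no". This convention is used only in Theorem 1 and its consequences.

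### C. Goal

Let $K_{ad}(\delta)=K_{ad}(G,N,\delta)$ be the least $K$ such that some randomized adaptive algorithm always uses at most $K$ queries and has error probability at most $\delta$ for every position of the source. On a Cayley graph, a translation-invariant algorithm has the same error at every position, so for such algorithms this is the uniform-prior criterion of [1].

We ask two questions.

*Q1. Which feature of a network determines the cost of high confidence?*

*Q2. What is the order of the budget on tree-like networks when the snapshot is large?*

Logarithms are natural, and $c,C>0$ denote constants that may change from line to line. In Section IV they depend only on $d,p,q$. For tree-like graphs they may also depend on $G$, but never on $N$ or $\delta$.

## IV. General Networks: Necessary and Sufficient Budgets

### A. Challenges

Suppose the first $m$ infections run once around a cycle. The rest of the diffusion does not depend on which node of the cycle came first. If the source blames the last node of the cycle, all $m$ nodes tell the same kind of story. The querier must then spread its budget over $m$ suspects, and only one of them has to keep lying.

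### B. Necessary Budget

**Theorem 1.** *Let $p<1$. If $G$ has a cycle of length $m\le N$, then*
$$K_{ad}(\delta)\ \ge\ \frac{m\,\bigl(L-m\log(dm)-\log 3\bigr)}{2\log\bigl(d/(1-p)\bigr)} .$$

This bound has three implications. First, it holds for every algorithm and for arbitrarily large snapshots. Second, it holds even if $q=1$. Finally, a cycle of length about $L/(4\log L)$ gives $K_{ad}=\Omega(L^2/\log L)$. This applies, for example, to the lattices $\mathbb Z^D$ with $D\ge2$.

### C. Sufficient Budget

We use a variant of the majority-vote walk MVAD of [1].

> **Algorithm 1: MVW$(y,r,n)$**
>
> 1. Set $x\leftarrow y$.
> 2. Repeat $n$ times: record $x$ and query it $r$ times. If at most half of the answers are "yes", find the neighbor named most often, and move $x$ there if that neighbor is infected.
> 3. Output the node recorded most often.

***Rationale:*** A correct move lowers the depth by one, while a wrong move raises it by at most $m(G)$. If cycles are short, the walk can absorb occasional errors. Otherwise we take $r$ large enough to avoid errors altogether.

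**Theorem 2.** *Let $L\ge1$. Condition on the diffusion, and let $y$ be an infected node of depth at most $h$. For suitable $r$ and $n$, MVW$(y,r,n)$ outputs $v_1$ with probability at least $1-e^{-L}$ using at most*

*(i) $C(h\log m+mL)$ queries, if $m=m(G)<\infty$;*

*(ii) $C(h+1)(L+\log(h+2))$ queries, on any $G$.*

Every infected node has depth less than $N$. Theorems 1 and 2(i) therefore answer Q1.

**Corollary 1.** *If $p<1$ and $m(G)\le N$, then for fixed $G$ and $N$,*
$$c\,m(G)\le\liminf_{\delta\to0}\frac{K_{ad}(\delta)}{L}\le\limsup_{\delta\to0}\frac{K_{ad}(\delta)}{L}\le C\,m(G).$$

## V. Tree-Like Networks: Necessary and Sufficient Budgets

### A. Challenges and Branch Structure

Two difficulties remain for Q2. If $p=1$, the source confesses when asked, so the argument of Section IV fails. Also, a budget independent of $N$ requires a starting node of small depth, and it must come from the snapshot. Both are handled through the following structure.

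**Lemma 1.** *A tree-like graph has a finite connected set $F\ni o$ whose complement consists of $k\ge3$ infinite components $S_1,\dots,S_k$. The component $A=S_1$ contains a translate of every $S_l$. It also contains two disjoint translates $g_0A$ and $g_1A$ with no edge between them. Balls in $G$ grow exponentially.*

For a binary word $w=w_1\cdots w_i$, put $g_w=g_{w_1}\cdots g_{w_i}$ and $A_w=g_wA$. The $2^i$ sets $A_w$ with words of length $i$ lie in $A$, are pairwise disjoint, and have no edges between them.

### B. Necessary Budget

**Theorem 3.** *Let $G$ be tree-like and $(p,q)\ne(1,1)$. For all sufficiently small $\delta$ and all $N\ge L^C$, we have $K_{ad}(\delta)\ge cL$. If moreover $m(G)=\infty$, then $K_{ad}(\delta)\ge cL^2/\log L$.*

Truthful identity answers therefore do not remove the cost of cycles. The source can sit a short distance from the loop, among more nodes than the querier can afford to ask. The theorem also shows that the budget $O(L/\log L)$ stated in [1, Theorem 4] for $p=1$ cannot hold when $q<1$.

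### C. Sufficient Budget

The following procedure uses no queries.

> **Algorithm 2: START$(L)$**
>
> 1. Choose $J=2^i$ with $L^{1/4}\le J<2L^{1/4}$.
> 2. For each node $x$ and $b\in\{0,1\}$, form the group $\mathcal G_b(x)=\{xA_{bw}:w\in\{0,1\}^i\}$.
> 3. Let $\psi(x)$ be the largest $n\ge0$ such that, in both groups, at least $J/2$ members contain $n$ or more infected nodes.
> 4. Choose $\hat x$ maximizing $\psi$. Return the set $Y$ consisting of the infected nodes of $\partial(\hat xA_0)\cup\partial(\hat xA_1)$ and one arbitrary infected node $x_0$.

Since $V_N$ is connected, $\psi(x)>0$ only for $x$ within bounded distance of $V_N$. The maximization is therefore finite.

***Rationale:*** The number of infected nodes in a branch indicates how long ago the infection entered it. Taking a median over $J$ branches protects against unusually fast or slow ones. We use two groups because one of $xA_0$ and $xA_1$ may contain the source.

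**Theorem 4.** *Let $G$ be tree-like and $L$ sufficiently large. For every $N$, the set $Y$ has at most $2|\partial A|+1$ nodes. With probability at least $1-5e^{-L}$, it contains a node of depth at most $\lceil20L/\log L\rceil$.*

### D. The Dichotomy

**Theorem 5.** *Let $G$ be tree-like and $(p,q)\ne(1,1)$. As $\delta\to0$, uniformly over $N\ge\log^C(1/\delta)$,*
$$K_{ad}(\delta)=\begin{cases}\Theta\bigl(\log(1/\delta)\bigr)&\text{if } m(G)<\infty,\\[4pt] \Theta\Bigl(\dfrac{\log^2(1/\delta)}{\log\log(1/\delta)}\Bigr)&\text{if } m(G)=\infty.\end{cases}$$
*The upper bounds hold for every $N$. If only the expected number of queries is constrained, $O(\log(1/\delta))$ suffices in both cases.*

We note three consequences. First, large-scale geometry does not determine the budget, since a regular tree and its square fall in different cases. Second, majority voting is order-optimal in both cases, with repetition count $\Theta(1)$ in the first and $\Theta(L)$ in the second. Finally, the extra factor $L/\log L$ arises only when the budget is a hard limit.

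## VI. Proofs

If $X$ is a sum of $a$ distinct edge delays, then
$$\mathbb P[X>s]\le2^ae^{-s/2},\qquad \mathbb P[X\le s]\le s^a/a!\le(es/a)^a. \tag{1}$$

### A. Proof of Theorem 1

Let $Z=(c_1,\dots,c_m)$ be the cycle, with indices taken modulo $m$. Fix an algorithm with budget $K$ and error at most $\delta$.

Define a *reference experiment* with law $\mathbb P_*$. All nodes of $Z$ are infected at time zero, and the diffusion continues until $N$ nodes are infected. Each $c_i$ answers as a non-source with parent $c_{i-1}$. All other nodes answer as usual.

Let $n_i$ be the number of queries to $c_i$, and let $\hat v$ be the output. Fewer than $m/2$ indices have $n_i>2K/m$, and at most one has $\hat v=c_i$. Hence at least $\lfloor m/2\rfloor\ge m/3$ of the events
$$\mathcal E_i=\{n_i\le2K/m,\ \hat v\ne c_i\}$$
occur in every outcome. So $\mathbb P_*[\mathcal E_i]\ge1/3$ for some $i$.

Now let $c_i$ be the true source. With probability at least $(dm)^{-m}$, the first $m-1$ transmissions are $c_i\to c_{i+1}\to\dots\to c_{i-1}$. Condition on this event. By the Markov property, the snapshot and the parents of all nodes other than $c_i$ have their reference law.

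The two experiments then differ only in the answers of $c_i$. As the source, it gives each possible answer with probability at least $\gamma=(1-p)/d$. Every transcript in $\mathcal E_i$ thus has at least $\gamma^{2K/m}$ times its reference probability. Therefore
$$\delta\ge\tfrac13(dm)^{-m}\gamma^{2K/m},$$
which rearranges to the claim. ∎

### B. Proof of Theorem 2

Call a step *correct* if the walk stays at the source or moves from a non-source to its parent. We have $p>1/2$ and $pq>p(1-q)/(d-1)$. By Hoeffding's inequality, each step is wrong with conditional probability at most $\eta=de^{-\kappa r}$, for some $\kappa=\kappa(d,p,q)>0$.

For (ii), take $n=2h+1$ and $r=\lceil\kappa^{-1}(L+\log(dn))\rceil$. With probability at least $1-e^{-L}$ all steps are correct. The source is then recorded at least $h+1$ times.

For (i), let $x,x'$ be adjacent infected nodes. The path between them in the infection tree is either the edge $xx'$ or forms a cycle with that edge. Their depths therefore differ by at most $m$.

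If $b$ steps are wrong, at most $h+mb$ correct steps start away from the source. So at most $h+(m+1)b$ records differ from $v_1$. This is less than $n/2$ when $n\ge4h$ and $b<n/(8m)$.

Choose $r=O(\log m)$ with $\eta\le(8em)^{-2}$, and put $n=4h+\lceil8mL/\log(8em)\rceil$. Then
$$\mathbb P[b\ge n/(8m)]\le(8em\eta)^{n/(8m)}\le e^{-L},$$
and $nr\le C(h\log m+mL)$. ∎

### C. Proof of Lemma 1

Take a ball around $o$ whose complement has at least three infinite components. Let $F$ be this ball together with the finite components of its complement.

Call $g$ *far* if $gF\cap F=\emptyset$. All but finitely many $g$ are far. For far $g$, define $\iota(g)$ by $gF\subset S_{\iota(g)}$, so that $F\subset gS_{\iota(g^{-1})}$. The set $V\setminus S_{\iota(g)}$ is connected, contains $F$ and avoids $gF$. It therefore lies in $gS_{\iota(g^{-1})}$, which gives
$$gS_l\subset S_{\iota(g)}\qquad\text{for all } l\ne\iota(g^{-1}). \tag{2}$$

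Each $S_a$ contains a far element $g$, and then $\iota(g)=a$. By (2), $S_a$ contains two disjoint, non-adjacent translates of components. Iterating, $S_a$ has at least $2^n$ nodes within distance $Cn$ of $o$, for every $n\ge1$.

Suppose that, for some $a\ne b$, the component $S_a$ contains no translate of $S_b$. By (2), $\iota(g)=a$ forces $\iota(g^{-1})=b$. In particular, no far $g$ has $\iota(g)=\iota(g^{-1})=a$. Let
$$X_R=\{g\text{ far}:\ |g|\le R,\ \iota(g^{-1})=a\}.$$
This set consists of the inverses of the far elements of $S_a$ within distance $R$ of $o$, so it grows exponentially in $R$. Every $g\in X_R$ has $F\subset gS_a$.

Take $g,g'\in X_R$ with $gF\cap g'F=\emptyset$. Then $\iota(g^{-1}g')\ne a$ or $\iota(g'^{-1}g)\ne a$. In the first case $gF$ separates $F$ from $g'F$. In the second, $g'F$ separates $F$ from $gF$.

Choose $g^*\in X_R$ with $g^*F$ as far from $o$ as possible. Then $g^*F$ separates $F$ from none of these sets $gF$. So each $gF$ with $g\in X_R$ meets either $g^*F$ or a fixed shortest path from $o$ to $g^*$. Each node lies in $gF$ for exactly $|F|$ elements $g$. Hence $|X_R|\le|F|(|F|+R+1)$, a contradiction.

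Thus each component contains a translate of every other one, and hence of itself. The two non-adjacent translates of components inside $A$ each contain a translate of $A$. ∎

### D. Proof of Theorem 3

We need cycles of the right length, and many short paths that leave a cycle.

**Lemma 2.** *If $G$ is vertex-transitive and $m(G)=\infty$, there is a constant $t$ such that for every $n\ge2$ some cycle has length in $[2n,tn]$.*

*Proof.* The edges form finitely many orbits, so the blocks of $G$ do too. Since $m(G)=\infty$, some block is infinite. Pairs of adjacent edges also form finitely many orbits. Hence there is $t$ such that two adjacent edges in one block lie on a common cycle of length at most $t$.

The infinite block contains a shortest path of $G$ with $n$ edges. Take such a short cycle through each pair of consecutive edges of this path. Consecutive cycles share an edge, so their union is 2-connected, and it has at most $tn$ nodes. It contains a cycle through both ends of the path, and that cycle has length at least $2n$. ∎

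**Lemma 3.** *Let $Z$ be a set of $m$ nodes in a tree-like graph, and let $L$ be large. There is a random self-avoiding path $\pi$ with at most $\ell=O(\log L)$ edges that starts at a node $z\notin Z$ and meets $Z$ only at its last node. For every node $x$,*
$$\mathbb P[x\in\pi]\le C/m,\qquad\mathbb P[z=x]\le L^{-3}.$$

*Proof.* Greedily choose $x_1,\dots,x_n\in Z$ with the sets $x_tF$ pairwise disjoint and $n\ge m/|F|^2$. Order these sets by their distance from $x_1$, and delete them in that order.

Each set deleted before $x_tF$ is joined to $x_1$ by a path avoiding $x_tF$. So all of them lie in one component of $G\setminus x_tF$. At least two other components are untouched, and deleting $x_tF$ increases the number of infinite components. Deleting a further finite set cannot decrease this number. Hence the complement of $U=\bigcup_{x\in Z}xF$ has at least $n$ infinite components.

Choose $R=O(\log L)$ so that balls of radius $R$ have at least $L^3$ nodes. In each infinite component $H$ of $G\setminus U$, fix a node $z_H$ at distance $R+1$ from $U$. Its ball of radius $R$ lies in $H$.

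Pick $H$ uniformly, and then pick $z$ uniformly in that ball. Follow shortest paths from $z$ to $z_H$, then to $U$, then to $Z$, fixing the last two in advance for each $H$. Erase loops to obtain $\pi$.

The path lies in $H$, except for a piece within bounded distance of one fixed node of $H$. These fixed nodes are distinct for distinct $H$. So a given node can lie on $\pi$ for only boundedly many choices of $H$. ∎

Now choose a cycle $Z$ of length $m$. For the first claim take $m=2$. For the second, Lemma 2 allows $cL/\log L\le m\le L/(4\log L)$. It suffices to prove $K_{ad}\ge cmL$. If $p<1$, this is Theorem 1. So assume $q<1$, and fix an algorithm with error at most $\delta$ and budget $K\le L^2$.

*Choosing the source.* Run the algorithm in the reference experiment of Section VI-A, and draw $\pi$ independently from Lemma 3. For a large constant $C_1$, let $\mathcal E$ be the event that:

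1. $z$ is neither queried nor output;
2. the nodes of $\pi$ receive at most $C_1K/m$ queries in total;
3. all nodes of $\pi$ are infected by time $20\ell$;
4. at most $N$ nodes are infected by time $20\ell$, when the diffusion is left running.

Condition 1 fails with probability at most $(K+1)/L^3$. Conditions 2 and 3 each fail with probability at most $1/20$, by Markov's inequality. The expected number of infected nodes at time $t$ is at most $me^{dt}$. So condition 4 fails with probability at most $me^{20d\ell}/N$, which is below $1/20$ for $N\ge L^C$. We may therefore fix one path $\pi$ with $\mathbb P_*[\mathcal E]\ge1/2$.

*Coupling the diffusions.* Let its first node $z$ be the true source. With probability at least $(d(m+\ell))^{-(m+\ell)}$, the infection first follows $\pi$ and then runs around $Z$ in the reference direction. From that moment it is a diffusion started from $Z\cup\pi$.

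Couple it to the reference diffusion as follows. Each $y\in\pi\setminus Z$ receives $d$ extra independent clocks of rate one, one for each of its edges. They run until the reference diffusion infects $y$. Until an extra clock rings, the true infected set is the reference set together with $\pi$, and nodes outside $\pi$ have the same parents in both. This gives the correct transition rates, since the extra clocks account for exactly the additional edges that can transmit. If an extra clock rings, let the true diffusion use that edge if it can, and continue independently.

Given a reference diffusion satisfying condition 3, no extra clock rings with probability at least $e^{-20d\ell^2}$. If condition 4 also holds, the two snapshots then coincide.

*Comparing the answers.* Nodes outside $\pi$ answer with the same law in both experiments. Nodes of $\pi\setminus\{z\}$ are non-sources in both, though their parents may differ. Each of their answers has at least $\gamma_1=(1-q)/(d-1)$ times its reference probability. On $\mathcal E$, the source is not queried and the output is wrong. Therefore
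$$\delta\ge\tfrac12\,(d(m+\ell))^{-(m+\ell)}\,e^{-20d\ell^2}\,\gamma_1^{C_1K/m}\ge e^{-L/2}\,\gamma_1^{C_1K/m}$$
for large $L$. This gives $K\ge cmL$. ∎

### E. Proof of Theorem 4

By translation we may assume $v_1=o$, since the proof is valid for any tie-breaking.

For an infinite set $S$ with finite boundary, let $\tau_S(n)$ be the time needed to infect $n$ nodes of $S$ when all nodes outside $S$ are infected at time zero. It depends only on the delays of edges meeting $S$. Let $t_S(n)$ be the time at which the true diffusion has infected $n$ nodes of $S$. Then
$$t_S(n)\le\max_{y\in\partial S}T_y+\tau_S(n), \tag{3}$$
and, if $o\notin S$,
$$t_S(n)\ge\min_{y\in\partial S}T_y+\tau_S(n). \tag{4}$$

The law of $\tau_A(n)$ has no atoms. Let $\mu(n)$ be its smallest median, which is nondecreasing in $n$ and tends to infinity.

**Lemma 4.** *For all $n,N\ge1$ and $s>0$,*
$$\mathbb P[|\tau_A(n)-\mu(n)|>s]\le Ce^{-cs},\qquad \mu(2n)\le\mu(n)+C,$$
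$$\mathbb P[|t_N-\mu(N)|>s]\le Ce^{-cs}.$$

*Proof.* Let $W_i$ be the largest value of $\rho(o,y)$ over $y\in\partial A_w$ and $w\in\{0,1\}^i$. There are at most $2^i|\partial A|$ such nodes, all within distance $C(i+1)$ of $o$. By (1), $\mathbb P[W_i>s]\le C_0^{\,i+1}e^{-s/2}$ for a constant $C_0>1$. Since $o\notin A$,
$$\tau_A(n)\le W_i+\min_{w\in\{0,1\}^i}\tau_{A_w}(n), \tag{5}$$
and the $2^i$ variables in the minimum are independent copies of $\tau_A(n)$.

Take $i=\lfloor s/(4\log C_0)\rfloor$, so that $\mathbb P[W_i>s]\le C_0e^{-s/4}$. Then (5) gives
$$\mathbb P[\tau_A(n)>\mu(n)+s]\le C_0e^{-s/4}+2^{-2^i}.$$
With $\beta=\mathbb P[\tau_A(n)\le\mu(n)-s]$, it also gives
$$\tfrac12\ge1-(1-\beta)^{2^i}-C_0e^{-s/4}.$$
For large $s$ this implies $e^{-\beta2^i}\ge1/e$, so $\beta\le2^{-i}$. The first claim follows.

The second claim follows from the first and the inequality $\tau_A(2n)\le W_1+\max\{\tau_{A_0}(n),\tau_{A_1}(n)\}$.

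For the third, (3) gives $t_N\le W_0+\tau_A(N)$, which bounds the upper tail. For the lower tail we may assume $N\ge2|F|$, since otherwise $\mu(N)\le C$. Some $S_l$ then contains at least $n'=\lceil N/(2k)\rceil$ nodes of $V_N$. By (4), $t_N\ge\min_l\tau_{S_l}(n')$.

The set $A$ contains a translate $gS_l$. As in (5), $\tau_A(n')\le W'+\tau_{gS_l}(n')$, where $W'$ has an exponential tail and does not depend on $n'$. Hence $\mathbb P[\tau_{S_l}(n')<\mu(n')-s]\le Ce^{-cs}$. Finally, $\mu(n')\ge\mu(N)-C$ by the second claim. ∎

Set
$$\epsilon=L^{-1/8},\qquad j=\lceil\sqrt L\rceil,\qquad\sigma=t_j,\qquad h_0=\lceil20L/\log L\rceil .$$
For an integer $u\ge0$, let $n_u$ be the least $n\ge1$ with $\mu(n)\ge u$. Lemma 4 gives $u\le\mu(n_u)\le u+C$. We use four events, and take $L$ large throughout.

***(E1)*** $|t_N-\mu(N)|\le C_2L$.

For a suitable constant $C_2$, this fails with probability at most $e^{-L}$ by Lemma 4.

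***(E2)*** $\sigma\le4L$, and for some $x^*\in V_j$ the boundaries of all members of $\mathcal G_0(x^*)\cup\mathcal G_1(x^*)$ are infected by time $\sigma+CL^{3/4}$.

Let $Q_0$ be a finite connected edge set that contains the edges at $o$ and touches $g_0$, $g_1$ and all of $\partial A$. Let $Q$ be the union of the sets $g_wQ_0$ over words $w$ of length at most $i+1$, where $J=2^i$. Then $Q$ is connected and $|Q|\le CJ$. For every $x$, the set $xQ$ joins $x$ to all boundaries in its two groups. Write $\omega(\cdot)$ for the total delay of an edge set.

There are at most $d^{2j}$ connected sets $U\ni o$ with $j$ nodes. For each of them, $UQ=\bigcup_{x\in U}xQ$ has at most $CL^{3/4}$ edges. By (1), all these sets have $\omega(UQ)\le4L$, except with probability $e^{-L}$.

Apply this to $U=V_j$. It gives $\sigma\le4L$. Each edge lies in $xQ$ for at most $2|Q|$ elements $x$, so some $x^*\in V_j$ has $\omega(x^*Q)\le8|Q|L/j\le CL^{3/4}$. Thus (E2) fails with probability at most $e^{-L}$.

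***(E3)*** For every node $x$, each $b\in\{0,1\}$, and every integer $u\ge0$ with $|u-\mu(N)|\le(C_2+8)L$, fewer than $J/2$ sets $S\in\mathcal G_b(x)$ satisfy
$$|\tau_S(n_u)-\mu(n_u)|>\epsilon(L+|x|).$$

The variables within a group are independent. By Lemma 4, the failure probability is at most
$$CL\sum_{D\ge0}d^D\,2^J\bigl(Ce^{-c\epsilon(L+D)}\bigr)^{J/2}.$$
This is at most $e^{-L}$, because $\epsilon J\ge L^{1/8}\to\infty$ and $J=o(L)$.

***(E4)*** Every node $y$ with
$$T_y\le\sigma+5\epsilon\,(L+\operatorname{dep}(y)) \tag{6}$$
has depth at most $h_0$.

Suppose $y$ satisfies (6) and has depth $h\ge h_0$. Its ancestor of depth $j$ is infected after time $\sigma$. So the last $h-j\ge h/2$ edges of its infection path have total delay at most $5\epsilon(L+h)\le\epsilon h\log L$. There are at most $d^h$ self-avoiding paths of length $h$ from $o$. By (1), the probability that one of them has this property is at most
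$$(2ed^2\epsilon\log L)^{h/2}\le L^{-h/20}.$$
Summing over $h\ge h_0$ shows that (E4) fails with probability at most $2e^{-L}$.

Assume that all four events hold. It remains to find $y\in Y$ satisfying (6). If $t_N<\sigma+3\epsilon L$, then $y=x_0$ does. Otherwise put
$$u=\lfloor t_N-\sigma-3\epsilon L\rfloor\ge0 .$$
By (E1) and (E2), this $u$ lies in the range covered by (E3).

We have $|x^*|\le L$. By (E3), more than half of the sets in each group of $x^*$ satisfy $\tau_S(n_u)\le u+C+2\epsilon L$. By (3) and (E2), each of them contains $n_u$ infected nodes by time
$$\sigma+CL^{3/4}+u+C+2\epsilon L\ \le\ \sigma+u+3\epsilon L\ \le\ t_N .$$
Hence $\psi(\hat x)\ge\psi(x^*)\ge n_u$.

Choose $b$ with $o\notin\hat xA_b$, and let $y$ be the first infected node of $\partial(\hat xA_b)$. At least $J/2$ members of $\mathcal G_b(\hat x)$ contain $n_u$ nodes of $V_N$. By (E3), one such member $S$ has $\tau_S(n_u)\ge u-\epsilon(L+|\hat x|)$. No node of $\partial S$ is infected before $y$, so (4) gives $t_N\ge T_y+\tau_S(n_u)$.

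In particular $y\in V_N$, so $y\in Y$. Moreover,
$$T_y\le t_N-u+\epsilon(L+|\hat x|)\le\sigma+4\epsilon L+1+\epsilon|\hat x| .$$
Since $|\hat x|\le\operatorname{dep}(y)+C$, inequality (6) follows, and (E4) completes the proof. ∎

### F. Proof of Theorem 5

The lower bounds are Theorem 3.

For the upper bounds, put $L'=L+2$ and compute $Y$ by START$(L')$. Run MVW from each node of $Y$, with $h=\lceil20L'/\log L'\rceil$ and confidence parameter $L'$. Use Theorem 2(i) if $m(G)<\infty$, and Theorem 2(ii) otherwise. Then query each of the boundedly many outputs $CL'$ times, and return one that mostly answers "yes", or any node if there is none.

The three stages fail with probabilities at most $5e^{-L'}$, $e^{-L'}$ and $e^{-L'}$. Their sum is less than $\delta$. The total cost is $O(L)$ in the first case and $O(L^2/\log L)$ in the second.

For the expected budget, fix a small constant $\delta_0$ and proceed in stages $i=1,2,\dots$. At stage $i$, run the algorithm above with error $\delta_02^{-i}$, at cost $O(i^2)$. Query its output $C(L+i)$ times, and stop if most answers are "yes". For large $C$, a false node is ever accepted with probability at most $\sum_{i\ge1}e^{-L-i}<\delta$. Stage $i$ is reached with probability $O(2^{-i})$, so the expected cost is $O(L)$. ∎

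## VII. Conclusion

We have shown that cycle length governs the cost of confidence in source finding with untruthful answers. On tree-like networks, the adaptive budget has order $\log(1/\delta)$ when cycles are bounded and order $\log^2(1/\delta)/\log\log(1/\delta)$ when they are not. We have not determined the leading constants or treated the noiseless case $p=q=1$. On one-ended graphs such as lattices, the lower bound of Theorem 1 applies, but we have not proved a matching upper bound.
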